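# The Zeroth-order Complexity of Robust Up-concave Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of $\min_{p\in\mathcal P}\sum_{j=1}^m p_jf_j(x)$ over a convex set in dimension $d$. The components $f_j$ are monotone DR-submodular or, more generally, monotone up-concave, and $\mathcal P$ is an arbitrary ambiguity set. An oracle call returns one value of one component, so a single full finite-difference gradient costs $md$ calls. We show that the whole problem can be solved to ratio $1-e^{-1}-\epsilon$ with $\tilde{\mathcal O}(m/\epsilon+d/\epsilon^2)$ calls. The guarantee is purely multiplicative and involves no Lipschitz constant, smoothness constant or diameter. We also prove that, in high dimension, both terms are necessary up to logarithmic factors for up-concave components, even for randomized algorithms that see exact values. For an average of $N$ minima of $M$ functions, the complexity is therefore $\tilde\Theta(NM/\epsilon+d/\epsilon^2)$, in place of the earlier bound $\mathcal O(MN^{2/3}d^{3/2}\epsilon^{-3})$.

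**Keywords:** DR-submodular optimization, robust optimization, zeroth-order oracle, oracle complexity, approximation algorithm

## 1. Introduction

Objectives with diminishing returns (DR) are often assembled from many samples, scenarios or users, and a good decision must hold up against the worst weighting of them. This leads to the problem

$$\mathrm{OPT}:=\max_{x\in\mathcal X}F(x),\qquad F(x):=\min_{p\in\mathcal P}\sum_{j=1}^m p_jf_j(x).\tag{1}$$

Each $f_j$ is continuous, non-negative, monotone and up-concave on a box $\mathcal D=\prod_{k=1}^d[0,a_k]$. The sets $\mathcal X\subseteq\mathcal D$ and $\mathcal P\subseteq\mathbb R^m_+$ are known, nonempty, compact and convex. The case $m=NM$ and $\mathcal P=\{p\ge0:\sum_ip_{i,t}=1/N\text{ for all }t\}$ is the robust finite-sum problem of Lian et al. (2024):

$$\max_{x\in\mathcal X}\ \frac1N\sum_{t=1}^N\min_{i\in[M]}f_{i,t}(x).\tag{2}$$

An oracle call takes $j\in[m]$ and $x\in\mathcal D$ and returns $f_j(x)$. An algorithm has ratio $\gamma$ if, on every instance, it returns $x\in\mathcal X$ with $\mathbb E[F(x)]\ge\gamma\,\mathrm{OPT}$. Its complexity is its worst-case number of calls. No constant above $1-e^{-1}$ is achievable with polynomially many calls (Nemhauser and Wolsey, 1978; Vondrák, 2013).

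Lian et al. (2024) approach this ratio for (2) with $\mathcal O(MN^{2/3}d^{3/2}\epsilon^{-3})$ calls. Their bound multiplies the number of components by the dimension, and it hides powers of a Lipschitz constant and a diameter. We ask how many function values the problem really requires.

Two obstacles stand in the way of a bound that is additive in $m$ and $d$. Such a budget pays for very few evaluations of $F$, so the algorithm rarely knows which components are critical. Moreover, $F$ is not concave, so the iterates of a stochastic primal-dual method cannot simply be averaged.

We use two techniques. First, we follow a continuous greedy trajectory whose direction is learned from single coordinates, each sampled with $\mathcal O(\ln d)$ calls. Second, we replace the growth rate of every component by a *forecast*, and we choose the weights $p$ against these forecasts. A component is polled at random times, with intensity proportional to its own forecast. An exact martingale identity then shows that $\tilde{\mathcal O}(1/\epsilon)$ polls keep the accumulated forecast from overshooting by more than a relative $\epsilon$, however irregularly the true rate behaves.

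### 1.1 Contributions

- We propose the zeroth-order polling algorithm **ZOPA**. For every $\mathcal X$ and $\mathcal P$, it attains ratio $1-e^{-1}-\epsilon$ with $\tilde{\mathcal O}(m/\epsilon+d/\epsilon^2)$ calls (Theorem 9).
- We prove lower bounds of $\Omega(NM/\epsilon)$ calls for (2) and $\tilde\Omega(d/\epsilon^2)$ calls for a single up-concave function (Theorems 11 and 13).
- Together, these results determine the complexity of (2) with up-concave components, in high dimension, in all four parameters (Corollary 14).

| Result | Problem | Extra assumption | Utility | Function values |
|---|---|---|---|---|
| BCG (Chen et al., 2020) | $m=1$ | DR, Lipschitz, smooth | $(1-e^{-1})\mathrm{OPT}-\epsilon$ | $\mathcal O(d\epsilon^{-3})$ |
| NZOSA (Lian et al., 2024) | (2) | Lipschitz | $(1-e^{-1}-\tilde{\mathcal O}(\epsilon))\mathrm{OPT}-\epsilon$ | $\mathcal O(MN^{2/3}d^{3/2}\epsilon^{-3})$ |
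| **ZOPA** | (1) | none | $(1-e^{-1}-\epsilon)\mathrm{OPT}$ | $\tilde{\mathcal O}(m\epsilon^{-1}+d\epsilon^{-2})$ |
| **Lower bound** | (2) | none | $(1-e^{-1}-\epsilon)\mathrm{OPT}$ | $\tilde\Omega(NM\epsilon^{-1}+d\epsilon^{-2})$ |

Table 1: Zeroth-order bounds. The first two rows hide regularity constants. The last two hide only logarithms.

### 1.2 Related Work

**Robust submodular maximization.** The max-min problem goes back to Krause et al. (2008). Wilder (2018) and Staib et al. (2019) study (1) for multilinear extensions, with $\mathcal P$ a simplex and a $\chi^2$-ball, respectively. Lee et al. (2022) obtain ratio $1/2$ for non-smooth up-concave functions from supergradients. Recent algorithms for minima of set functions (Spaeh and Miyauchi, 2025) and for their sums (Schwartzman, 2024) use, in the worst case, at least as many evaluations as there are component-element pairs.

**Zeroth-order and sublinear methods.** Additive complexities are known for matrix games with bounded entries and additive error (Grigoriadis and Khachiyan, 1995). We borrow continuous greedy (Calinescu et al., 2011), no-regret dynamics for games (Freund and Schapire, 1999), and log-barrier mirror descent (Foster et al., 2016). Our estimator combines finite differences at a random point (Lee et al., 2018) with coordinate sampling by binary search (Chakrabarty et al., 2017). To our knowledge, the polling scheme and its analysis are new.

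**Lower bounds.** Kerger (2026) and Zhang et al. (2026) prove near-optimal exact-value bounds for convex optimization. Carmon et al. (2021) hide the links of a chain among many components. We adapt the constructions of the last two papers. They do not apply directly, because an approximation algorithm may give up a $1/e$ fraction of the optimum. Section 4.1 removes this slack with a hidden-set argument in the style of Vondrák (2013).

### 1.3 Application Examples

**Distributional robustness and risk.** If the $f_j$ are sampled objectives, $\mathcal P$ may be any convex divergence ball, or a Wasserstein ball supported on the sample. The choice $\mathcal P=\{p:\sum_jp_j=1,\ 0\le p_j\le1/(\alpha m)\}$ gives the conditional value at risk at level $\alpha$.

**Fair budget allocation.** Let $f_j(x)$ be the probability that a budget $x$, spread over $d$ channels, reaches customer $j$. Taking $\mathcal P$ to be the simplex protects the least-served customer. If $m\ge d/\epsilon$, ZOPA evaluates each customer only $\tilde{\mathcal O}(1/\epsilon)$ times on average.

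### 1.4 Organization

Section 2 collects the tools. Section 3 presents and analyzes ZOPA, and Section 4 proves the lower bounds. Section 5 applies the results to (2), and Section 6 concludes.

## 2. Preliminaries

The lemmas of this section are proved in Appendix A.

### 2.1 Notations and Definitions

Vector inequalities are coordinatewise. We write $s^+=\max\{s,0\}$ and $\mathbf 1$ for the all-ones vector.

**Definition 1.** A function on a box is *up-concave* if it is concave on every segment $[x,y]$ with $x\le y$. We denote by $\mathcal U$ the class of continuous, non-negative, monotonically non-decreasing, up-concave functions on $[0,1]^d$.

DR-submodular functions are up-concave (Bian et al., 2017), and $\mathcal U$ is closed under finite minima.

**Lemma 2.** *Let $f\in\mathcal U$.*

*(i) If $x\ge\alpha y$ with $\alpha\in[0,1]$, then $f(x)\ge\alpha f(y)$.*

*(ii) $f$ is locally Lipschitz on $(0,1)^d$. At every interior point $y$ of differentiability, $\langle\nabla f(y),o\rangle\ge(f(o)-f(y))^+$ for all $o\in[0,1]^d$.*

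We normalize (1) as follows. Discard the coordinates that vanish on $\mathcal X$, rescale the others so that $\max_{x\in\mathcal X}x_k=1$, and restrict the components to $[0,1]^d$. Evaluate each $f_j(\mathbf 1)$ and discard the components for which it is zero. If $F(\mathbf 1)=0$, every feasible point is optimal. Otherwise, rescale the components and $\mathcal P$ so that $f_j(\mathbf 1)=1$ for all $j$ and $F(\mathbf 1)=1$.

Let $\bar x$ maximize $\sum_k\ln x_k$ over $\mathcal X$. First-order optimality gives the first inequality below. The second follows from it, and the third from Lemma 2(i):

$$\sum_k o_k/\bar x_k\le d\quad(o\in\mathcal X),\qquad \bar x\ge\mathbf 1/d,\qquad 1/d\le\mathrm{OPT}\le1.\tag{3}$$

Fix $\epsilon\in(0,1/10]$ and set

$$b=\epsilon/d,\qquad u=\epsilon b,\qquad B=2dm/\epsilon^2,$$

$$\mathcal X'=(1-\epsilon)\mathcal X+\epsilon\bar x,\qquad \mathcal P'=\{p+(b/m)\mathbf 1:\ p\in\mathcal P,\ \|p\|_1\le1/b\}.$$

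Then $1/B\le b\le\epsilon\,\mathrm{OPT}$ and $\mathcal X'\subseteq[b,1]^d$. Every $\lambda\in\mathcal P'$ has $\lambda_j\ge1/B$ and $\|\lambda\|_1\le B$. If $x\ge b\mathbf 1$, then $b\le f_j(x)\le1$, so a minimizing $p$ in (1) has $\|p\|_1\le1/b$. Hence

$$F(x)\le\min_{\lambda\in\mathcal P'}\sum_j\lambda_jf_j(x)\le F(x)+b\qquad(x\ge b\mathbf 1).\tag{4}$$

### 2.2 Zeroth-order Gradient Sampling

Let $f\in\mathcal U$ with $f(\mathbf 1)=1$, let $x\in[b,1-\epsilon]^d$, and let $v\in[b,1]^d$. Write $v^{\le k}$ for $v$ with all coordinates after the $k$-th set to zero, and put $h=\epsilon(ub/d)^2$.

**Probe$(f,x,v)$.** Draw $y$ uniformly from $x+[0,u]^d$. The numbers

$$P_k(y)=\frac{f(y+hv^{\le k})-f(y)}h,\qquad k=0,\dots,d,$$

are non-decreasing in $k$. Set $\hat r=P_d(y)+u$ and draw $U$ uniformly from $(0,\hat r)$. By binary search, find the least $k$ with $P_k(y)\ge U$, taking $k=d$ if there is none. Return $(\hat r,k)$.

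A probe uses $\mathcal O(\ln 2d)$ calls. Let $\bar f(x)=\mathbb E[f(y)]$.

**Lemma 3.** *The function $\bar f$ is continuously differentiable, and $f(x)\le\bar f(x)\le(1+\epsilon)f(x)$. Moreover:*

*(i) $1/B\le\hat r\le B$ and $\mathbb E[\hat r]\le\langle\nabla\bar f(x),v\rangle+u$.*

*(ii) For every $o\in[0,1]^d$,*

$$\mathbb E\left[\frac{(f(o)-(1+\epsilon)f(x))^+}{\hat r}\right]\le\mathbb E\left[\frac{o_k}{v_k}\right]+\epsilon.$$

### 2.3 Two Online Updates

**Direction update.** Let $D(o,v)=\sum_k(o_k/v_k-1-\ln(o_k/v_k))$. Given an index $k$ and a step $\eta\in[0,\epsilon]$, form $\tilde v$ from $v$ by dividing $v_k$ by $1-\eta$. Then replace $v$ by $\arg\min_{v'\in\mathcal X'}D(v',\tilde v)$.

**Lemma 4.** *Start from $v=\bar x$ and apply any finite sequence of updates $(k_s,\eta_s)$. If $v^s$ is the direction before update $s$, then for all $o\in\mathcal X'$,*

$$\sum_s\eta_s\frac{o_{k_s}}{v^s_{k_s}}\le(1+\epsilon)\sum_s\eta_s+d\ln(1/\epsilon).$$

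**Weight update.** Let $L(\theta)\in[0,2B^3]^m$ be a loss path on $[1,T]$, where $T\le e$. Split $[1,T]$ into $n_0=\lceil B^{13}\rceil$ equal intervals. Keep $\lambda\in\mathcal P'$ constant on each interval $I$, and at its end take a projected online gradient step with loss $\int_IL$.

With the standard step size, the regret is at most $\sqrt{n_0}$ times the product of bounds on the diameter and the loss norm (Zinkevich, 2003). Here this is $\sqrt{n_0}\cdot2B\cdot4B^4/n_0\le1/B$. Thus, on every path,

$$\int_1^T\langle\lambda,L\rangle\,d\theta\le\min_{\lambda^*\in\mathcal P'}\Big\langle\lambda^*,\int_1^TL\,d\theta\Big\rangle+\frac1B.\tag{5}$$

Neither update calls the oracle.

## 3. ZOPA: Zeroth-order Polling Algorithm for Robust Up-concave Maximization

A run of the algorithm takes a guess $V\in[1/(2d),1]$ of OPT and uses

$$T=e^{1-2\epsilon},\qquad \ell=12\ln B,\qquad \beta=\epsilon/\ell,\qquad c=\frac{\epsilon^2V}{d\ln(1/\epsilon)}.$$

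For each component it keeps a last observed value $\hat f_j$ and a forecast $r_j$ of the derivative of $f_j$ along the current direction. On average, the component is polled once per $q_j$ units of forecast growth. Since the scale $q_j$ changes over time, the forecast has a separate memory $w_{j,q}$ for each dyadic scale $q$.

**Algorithm 1: One run of ZOPA**

1. At time $\theta=1$, set $x=\epsilon\bar x$, $v=\bar x$, $\hat f_j=b$ and $w_{j,q}=B^2$. Choose any $\lambda\in\mathcal P'$.
2. At every time $\theta\in[1,T]$, let $q_j$ be the largest integer power of $2$ not exceeding $\min\{c/\lambda_j,\ \beta\hat f_j\}$, and let $r_j=\lambda_jw_{j,q_j}$. Move according to $dx/d\theta=v/\theta$.
3. Poll each component $j$ with intensity $r_j/q_j$. At a poll, with $q=q_j$:
   - compute $(\hat r,k)=\mathrm{Probe}(f_j,x,v)$;
   - set $w_{j,q}\leftarrow\hat r/\lambda_j$ and $\hat f_j\leftarrow f_j(x)$;
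   - update $v$ with index $k$ and step $\eta=\epsilon\lambda_jq/c$.
4. Throughout, update $\lambda$ as in Section 2.3 with $L=r+\hat f$.
5. Return $x(T)+\epsilon\bar x$.

The intensities are piecewise constant, so the run can be simulated exactly with exponential waiting times. The path $x(\theta)$ is non-decreasing and lies in $(\epsilon+\ln\theta)\mathcal X$. Hence it stays in $[b,1-\epsilon]^d$, and the output is feasible. Each $\hat f_j$ is non-decreasing and at most $f_j(x)$.

By Lemma 3(i), $w_{j,q}\in[B^{-2},B^2]$ and $r_j\le B^3$. Since $c\ge B^{-2}$ and $\beta b\ge B^{-2}$, all scales lie in $(B^{-3}/2,1]$. There are therefore at most $\ell\le B$ of them.

In sums over polls, state variables take their values just before the poll. We use the compensation formula for point processes (Brémaud, 1981): the expected sum of a bounded quantity over the polls equals the expected time integral of the intensity times the conditional mean of that quantity.

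Let $\rho_j(\theta)$ be the mean of the value $\hat r$ that a probe of $f_j$ would return at time $\theta$. By Lemma 3,

$$\rho_j+\hat f_j\le\frac{d}{d\theta}\big(\theta\bar f_j(x(\theta))\big)+u.$$

Since $u\le\epsilon f_j(x)$, integration gives

$$\int_1^\tau(\rho_j+\hat f_j)\,d\theta\le(1+2\epsilon)\,\tau f_j(x(\tau))\qquad(1\le\tau\le T).\tag{6}$$

The next lemma is the core of the analysis. At each scale, the accumulated forecast exceeds the truth by only logarithmically many polls' worth of growth.

**Lemma 5.** *With probability at least $1-B^{-6}$, the following event $\mathcal G$ holds: for all $j$, $q$ and $\tau$,*

$$A_{j,q}(\tau):=\int_1^\tau\mathbb 1[q_j=q]\,(r_j-\rho_j)\,d\theta\le q\ell.$$

**Proof** Consider the bounded positive process

$$Z=w_{j,q}\exp(A_{j,q}/q).$$

It is constant while $q_j\ne q$. While $q_j=q$, its derivative between polls is $Z(r_j-\rho_j)/q$. A poll of $j$ multiplies it by $\hat r/(\lambda_jw_{j,q})=\hat r/r_j$, so the jumps contribute the drift

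$$\frac{r_j}q\,Z\Big(\frac{\rho_j}{r_j}-1\Big)=Z\,\frac{\rho_j-r_j}q.$$

The two terms cancel, and $Z$ is a martingale with $Z(1)=B^2$. If $A_{j,q}>q\ell$, then $Z>B^{-2}e^\ell=B^{10}$. By the maximal inequality, this ever happens with probability at most $B^{-8}$. A union bound over at most $m\ell\le B^2$ pairs $(j,q)$ finishes the proof. ■

We now bound the forecast payoff $\Gamma:=\int_1^T\langle\lambda,r+\hat f\rangle\,d\theta$ from both sides.

**Lemma 6.** *On $\mathcal G$, we have $\Gamma\le TF(x(T))+16\epsilon\,\mathrm{OPT}$. Moreover, $\mathbb E[\Gamma]\le T\,\mathbb E[F(x(T))]+17\epsilon\,\mathrm{OPT}$.*

**Proof** Every scale used by component $j$ is at most $\beta f_j(x(T))$, so these scales sum to at most $2\beta f_j(x(T))$. On $\mathcal G$, this gives $\int_1^T(r_j-\rho_j)\,d\theta\le2\epsilon f_j(x(T))$. Adding (6),

$$\int_1^T(r_j+\hat f_j)\,d\theta\le(1+4\epsilon)Tf_j(x(T))\qquad\text{for all }j.$$

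By (4) and (5), $\Gamma\le(1+4\epsilon)T(F(x(T))+b)+1/B$. The first claim follows from $F(x(T))\le\mathrm{OPT}$ and $1/B\le b\le\epsilon\,\mathrm{OPT}$. Since $\Gamma\le4B^4$ always, the complement of $\mathcal G$ adds at most $4B^{-2}\le\epsilon\,\mathrm{OPT}$ to the expectation. ■

**Lemma 7.** *If $V\le\mathrm{OPT}$, then $\mathbb E[\Gamma]\ge(T-1-8\epsilon)\mathrm{OPT}$.*

**Proof** Let $x^*$ be optimal and put $o=(1-\epsilon)x^*+\epsilon\bar x\in\mathcal X'$. Then $F(o)\ge(1-\epsilon)\mathrm{OPT}$. Define the non-increasing deficits $\Delta_j=(f_j(o)-(1+\epsilon)\hat f_j)^+$ and the potential

$$\Psi=\sum_{j,q}\frac{q\,\Delta_j}{w_{j,q}}.$$

It is non-negative, starts at no more than $2m/B^2\le1/B$, and changes only at polls. At a poll of $j$ with scale $q$, the term indexed by $(j,q)$ becomes

$$\lambda_jq\,\frac{(f_j(o)-(1+\epsilon)f_j(x))^+}{\hat r},$$

and no other term increases. Summing over the polls and applying Lemma 3(ii),

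$$\mathbb E\sum_{\rm polls}\frac{q\Delta_j}{w_{j,q}}\le\frac1B+\mathbb E\sum_{\rm polls}\lambda_jq\Big(\frac{o_k}{v_k}+\epsilon\Big).$$

Lemma 4, multiplied by $c/\epsilon$, bounds the right side by

$$\frac1B+\epsilon V+(1+2\epsilon)\,\mathbb E\sum_{\rm polls}\lambda_jq.$$

The intensity of polls of $j$ is $r_j/q=\lambda_jw_{j,q}/q$. The compensation formula therefore yields

$$\mathbb E\int_1^T\langle\lambda,\Delta\rangle\,d\theta\le2\epsilon\,\mathrm{OPT}+(1+2\epsilon)\,\mathbb E\int_1^T\langle\lambda,r\rangle\,d\theta.$$

By (4), $\langle\lambda,\Delta\rangle\ge(1-\epsilon)\mathrm{OPT}-(1+\epsilon)\langle\lambda,\hat f\rangle$. Hence

$$(1+2\epsilon)\mathbb E[\Gamma]\ge\big((T-1)(1-\epsilon)-2\epsilon\big)\mathrm{OPT},$$

and the claim follows from $T-1\le2$. ■

It remains to count the polls. Put $\bar Q=20d\epsilon^{-2}\ln(1/\epsilon)+7m\ell^2/\epsilon$.

**Lemma 8.** *If $V\ge\mathrm{OPT}/2$, the run makes at most $4\bar Q$ polls with probability at least $1-\epsilon$.*

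**Proof** Since $2q_j>\min\{c/\lambda_j,\beta\hat f_j\}$, every poll satisfies at least one of

$$\text{(a) }2q\lambda_j>c,\qquad\text{(b) }2q>\beta f_j(x),\qquad\text{(c) }\beta\hat f_j<2q\le\beta f_j(x).$$

Case (c) occurs at most once for each $(j,q)$, because the poll refreshes $\hat f_j$.

Suppose that $\mathcal G$ holds. Lemma 6 gives $\Gamma\le5\,\mathrm{OPT}\le10V$. The integrated intensity of polls in case (a) is therefore at most $2\Gamma/c\le20V/c$.

For fixed $(j,q)$, condition (b) holds on an initial time interval. By (6), the integral of $\rho_j$ over this interval is at most $6q/\beta$. By the definition of $\mathcal G$, the corresponding integrated intensity is at most $\ell+6/\beta\le7\ell/\epsilon$.

Let $\nu$ count the polls in cases (a) or (b), and let $\Lambda$ be their integrated intensity. We have shown that $\Lambda\le\bar Q$ on $\mathcal G$. The process $2^\nu e^{-\Lambda}$ is a martingale with mean one, so $\Pr(\nu>3\bar Q,\ \mathcal G)\le(e/8)^{\bar Q}$. Finally, $m\ell\le\bar Q$ and $B^{-6}+(e/8)^{\bar Q}\le\epsilon$. ■

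The full algorithm **ZOPA** performs one run for each $V=2^{-s}$, $s=0,\dots,\lceil\log_2d\rceil$. A run that would exceed $4\bar Q$ polls is stopped and returns $\bar x$. ZOPA evaluates $F$ at each output, using $m$ calls each time, and returns the best one.

**Theorem 9.** *For every instance of (1) and every $\epsilon\in(0,1/10]$, ZOPA returns $x\in\mathcal X$ with*

$$\mathbb E[F(x)]\ge(1-e^{-1}-14\epsilon)\,\mathrm{OPT}.$$

*Its number of oracle calls is always*

$$\mathcal O\Big(\Big(\frac m\epsilon\ln^2\frac{dm}\epsilon+\frac d{\epsilon^2}\ln\frac1\epsilon\Big)\ln^2(2d)\Big).$$

**Proof** There are $\mathcal O(\ln2d)$ runs, each with at most $4\bar Q$ polls costing $\mathcal O(\ln2d)$ calls. By (3), some guess satisfies $\mathrm{OPT}/2\le V\le\mathrm{OPT}$. For this run, without stopping, Lemmas 6 and 7 give

$$\mathbb E[F(x(T))]\ge\Big(1-\frac{1+25\epsilon}T\Big)\mathrm{OPT}\ge(1-e^{-1}-13\epsilon)\mathrm{OPT}.$$

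The output of the run dominates $x(T)$. By Lemma 8, stopping loses at most $\epsilon\,\mathrm{OPT}$. ■

## 4. Lower Bounds for Zeroth-order Approximation Algorithms

In this section $\epsilon\le1/800$, the domain is $[0,1]^d$, and $\mathcal P$ consists of probability vectors. The letter $C$ denotes a sufficiently large absolute constant. Other symbols are defined afresh.

### 4.1 From Approximation to Concave Maximization

Partition the coordinates into $n$ *cells*, and let $K=\lfloor\epsilon n/(2\ln(1/\epsilon))\rfloor$. For a set $O$ of cells, let $x_O$ agree with $x$ on these cells and vanish elsewhere.

A *row* is an affine function $a(x)=a_0+\langle\mathbf a,x\rangle$ with non-negative coefficients, such that the entries of $\mathbf a$ in each cell sum to at most $4/K$. Given finite nonempty sets of rows $\mathcal A_1,\dots,\mathcal A_m$, define

$$g_j=\min_{a\in\mathcal A_j}a,\qquad G=\min_{p\in\mathcal P}\sum_jp_jg_j,\qquad \chi(s)=\min\{1-\epsilon,\ 1-e^{-s}\}.$$

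Call the family *admissible* if some $y\in[0,1]^d$ satisfies two conditions:

- $y_O\in\mathcal X$ for every set $O$ of $K$ cells;
- $\frac Kn\langle\mathbf a,y\rangle\ge1-\epsilon$ for every row of the family.

**Lemma 10.** *Suppose an algorithm for (1) has ratio $1-e^{-1}-\epsilon$ and makes at most $Q$ calls, where*

$$K\ge32\epsilon^{-2}\ln(2(Q+m)/\epsilon).\tag{7}$$

*When it is run on the components $\chi\circ g_j$ of an admissible family, its output satisfies $\mathbb E[G(x)]\ge1-11\epsilon$.*

**Proof** We plant a point of value nearly $1$ that the algorithm cannot detect. Choose $K$ cells $O$ uniformly at random. Let $\psi(s)=e^{-s}$ for $s\le\epsilon$ and $\psi(s)=e^{-\epsilon}(1+\epsilon-s)^+$ for $s\ge\epsilon$. For a row $a$, put

$$H_a(x)=1-e^{-a(x-x_O)}\,\psi(\langle\mathbf a,x_O\rangle).$$

Along a non-negative direction, both factors are non-negative, non-increasing and convex. So is their product, and hence $H_a\in\mathcal U$. Also $H_a(x)\ge1-e^{-a(x)}$, with equality if $\langle\mathbf a,x_O\rangle\le\epsilon$.

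Call $a$ *safe* if $\langle\mathbf a,y_O\rangle\ge1-2\epsilon$. Let $f_j\in\mathcal U$ be the minimum of the constant $1-\epsilon$ and of all $H_a$ with $a\in\mathcal A_j$ safe. Then $f_j(y_O)\ge1-3\epsilon$, so this instance has $\mathrm{OPT}\ge1-3\epsilon$.

Fix $j$ and $x$, and let $a\in\mathcal A_j$ attain $g_j(x)$. We always have $\chi(g_j(x))\le f_j(x)\le1-\epsilon$. Thus $f_j(x)=\chi(g_j(x))$ if $a(x)\ge\ln(1/\epsilon)$. Otherwise the same equality holds provided that $a$ is safe and $\langle\mathbf a,x_O\rangle\le\epsilon$.

In this second case, $\langle\mathbf a,y_O\rangle$ has mean at least $1-\epsilon$, and $\langle\mathbf a,x_O\rangle$ has mean at most $\epsilon/2$. Each is a sum of $K$ numbers in $[0,4/K]$ sampled without replacement. By Hoeffding's inequality (Hoeffding, 1963),

$$\Pr\big(f_j(x)\ne\chi(g_j(x))\big)\le2e^{-\epsilon^2K/32}\le\epsilon/(Q+m).$$

The run on $(\chi\circ g_j)$ is independent of $O$. With probability at least $1-\epsilon$, its $Q$ answers and the $m$ values at its output all agree with $(f_j)$. Since $\chi(s)\le1-e^{-1}+(s-1)/e$, we obtain

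$$(1-e^{-1}-\epsilon)(1-3\epsilon)\le1-e^{-1}+(\mathbb E[G(x)]-1)/e+\epsilon.$$

Therefore $\mathbb E[G(x)]\ge1-4e\epsilon\ge1-11\epsilon$. ■

### 4.2 Dependence on the Number of Components

**Theorem 11.** *Let $d\ge CN\epsilon^{-5}\ln^3(NM/\epsilon)$. Every randomized algorithm with ratio $1-e^{-1}-\epsilon$ for (2), with components in $\mathcal U$, needs $\Omega(NM/\epsilon)$ calls.*

**Proof** Let $R=\lfloor1/(120\epsilon)\rfloor$ and $n=\lfloor d/(2NR)\rfloor$. Suppose that $Q\le NMR/8$ calls suffice. The assumption on $d$ implies (7) and

$$2(QR+N)\exp(-\epsilon^2K^2/(2n))\le\epsilon.\tag{8}$$

*The instance.* Index the coordinates by $(t,l,k,\pm)$, with $t\in[N]$, $l\in[R]$ and $k\in[n]$, and ignore any leftover coordinates. Cell $k$ contains all coordinates with third index $k$. Draw independent uniform signs $z_{t,l,k}$ and independent uniform indices $I_{t,l}\in[M]$. Put

$$S_{t,l}=\frac1K\sum_k(x_{t,l,k,+}+x_{t,l,k,-}),\qquad Y_{t,l}=\frac1K\sum_kz_{t,l,k}(x_{t,l,k,+}-x_{t,l,k,-}),$$

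with $S_{t,0}=Y_{t,0}=1$. Let $\mathcal X=\{x\in[0,1]^d:S_{t,l}\le1\text{ for all }t,l\}$. Define the *links*

$$a_{t,l}=\epsilon+\tfrac12(S_{t,l-1}-Y_{t,l-1})+\tfrac12(S_{t,l}+Y_{t,l}).$$

Component $(i,t)$ has the rows $S_{t,1},\dots,S_{t,R}$ and the links $a_{t,l}$ with $I_{t,l}=i$. The indicator vector $y$ of the coordinates $(t,l,k,z_{t,l,k})$ shows that the family is admissible.

*An idealized oracle.* Keep a level $L_t$ for each $t$, initially $0$. On a query to $(i,t)$, first increase $L_t$ by one if $L_t<R$ and $i=I_{t,L_t+1}$. Then answer as if the links with $l>L_t$ were absent.

Let $L$ be the level just before the query. Every omitted link of this component has $l\ge L+2$. If $|Y_{t,l}|\le\epsilon$ for all $l>L$, such a link is at least $\min\{S_{t,l-1},S_{t,l}\}$, so the answer is correct.

In the idealized run, the signs of blocks $l>L$ are independent of the history. By Hoeffding's inequality and (8), with probability at least $1-\epsilon$ all answers are correct and the output has $|Y_{t,R}|\le\epsilon$ for every $t$ with $L_t<R$.

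*Progress.* Given the history, $I_{t,L_t+1}$ is uniform over the indices not tried since $L_t$ last increased. A query preceded by fewer than $M/2$ failures at its level succeeds with probability at most $2/M$. At most $2Q/M$ successes are preceded by $M/2$ or more failures at their level. Hence $\mathbb E\sum_tL_t\le4Q/M\le NR/2$. In expectation, at least half of the indices $t$ end with $L_t<R$.

For feasible $x$ we always have $\min_ig_{i,t}\le1$. If $|Y_{t,R}|\le\epsilon$, averaging the links gives

$$\min_ig_{i,t}\le1+\epsilon+\frac{Y_{t,R}-1}{2R}\le1+\epsilon-\frac1{4R}.$$

Thus $\mathbb E[G(x)]\le1+2\epsilon-1/(8R)\le1-13\epsilon$, which contradicts Lemma 10. ■

### 4.3 Dependence on the Dimension

We need a version of the posterior-mean bound of Zhang et al. (2026) for vectors with bounded entries. Appendix B gives a short self-contained proof.

**Lemma 12.** *Let $\sigma_1,\dots,\sigma_J\in\mathbb R^n$ have independent entries, each standard normal conditioned on $[-5,5]$. Suppose an algorithm makes $Q$ adaptive queries $\delta\mapsto\min_i\langle\sigma_i,\delta\rangle$ and outputs $\hat\delta\in[-1,1]^n$. If $(Q+1)\ln(2J)\le nJ/300$, then*

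$$\mathbb E\Big\langle\sum_i\sigma_i,\hat\delta\Big\rangle\le n\sqrt J/8.$$

**Theorem 13.** *Let $d\ge C\epsilon^{-3}\ln^2(1/\epsilon)$. Every randomized algorithm with ratio $1-e^{-1}-\epsilon$ for a single function in $\mathcal U$ under a budget constraint needs $\Omega(d/(\epsilon^2\ln(1/\epsilon)))$ calls.*

**Proof** Let $n=2\lfloor d/4\rfloor$, $J=\lfloor(800\epsilon)^{-2}\rfloor$ and $\alpha=1/(20\sqrt J)\ge40\epsilon$. Suppose that $Q$ calls suffice, where $(Q+1)\ln(2J)\le nJ/300$. The assumption on $d$ implies (7).

*The instance.* Cell $k$ consists of the coordinates $(k,+)$ and $(k,-)$, and leftover coordinates are ignored. Write $s_k=x_{k,+}+x_{k,-}$ and $\delta_k=x_{k,+}-x_{k,-}$. Let $\mathcal X=\{x\in[0,1]^d:\sum_ks_k\le K\}$. Draw $\sigma_1,\dots,\sigma_J$ as in Lemma 12. The rows are

$$a_{\omega,i}(x)=\frac{\langle\omega,s\rangle+\frac1{10}\langle\sigma_i,\delta\rangle}{K(1+\alpha)},\qquad i\in[J],\quad\omega\in\{\tfrac12,\tfrac32\}^n,\quad\sum_k\omega_k=n.$$

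The minimum over $\omega$ will force a good solution to spread over many cells. Each oracle answer is determined by $x$ and $\min_i\langle\sigma_i,\delta\rangle$.

*Admissibility.* Let $X_k=\sum_i\sigma_{ik}$ and $z_k=\operatorname{sign}X_k$, and let $y$ indicate the coordinates $(k,z_k)$. We have $\mathbb EX_k^2\ge0.99J$ and $\mathbb EX_k^4\le3J^2$, so Hölder's inequality gives $\mathbb E|X_k|\ge\sqrt J/2$. By symmetry, $\langle\sigma_i,z\rangle/(10n)$ has mean at least $\alpha$.

By Hoeffding's inequality, the family is admissible with probability at least $1-Je^{-2n\epsilon^2}\ge1-\epsilon$. Since $G\ge0$, Lemma 10 gives $\mathbb E[G(x)]\ge1-12\epsilon$.

*The value of the output.* Let $x\in\mathcal X$ and $\kappa=2K/n$. The $(n/2)$-th largest entry $s^\circ$ of $s$ is at most $\kappa$. Choose $\omega_k=1/2$ on the $n/2$ largest entries. Then

$$\langle\omega,s\rangle=\sum_ks_k-\frac12\sum_k|s_k-s^\circ|\le K-\frac12\sum_k(s_k-\kappa)^+.$$

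Let $\kappa\hat\delta$ be $\delta$ clipped coordinatewise to $[-\kappa,\kappa]$. Since $|\delta_k|\le s_k$ and $|\sigma_{ik}|\le5$,

$$\frac1{10}\langle\sigma_i,\delta-\kappa\hat\delta\rangle\le\frac12\sum_k(s_k-\kappa)^+.$$

Adding these bounds and averaging over $i$ yields

$$(1+\alpha)G(x)\le1+\frac{\langle\sum_i\sigma_i,\hat\delta\rangle}{5nJ}.$$

By Lemma 12, $\mathbb E[G(x)]\le(1+\alpha/2)/(1+\alpha)\le1-\alpha/3<1-12\epsilon$. This is a contradiction. ■

## 5. Application to Robust DR-Submodular Maximization

**Corollary 14.** *Problem (2), with non-negative monotone DR-submodular or up-concave components, can be solved to ratio $1-e^{-1}-\epsilon$ with $\tilde{\mathcal O}(NM/\epsilon+d/\epsilon^2)$ calls. For up-concave components, $\epsilon\le1/800$ and $d\ge CN\epsilon^{-5}\ln^3(NM/\epsilon)$, its randomized zeroth-order complexity is*

$$\tilde\Theta\Big(\frac{NM}\epsilon+\frac d{\epsilon^2}\Big).$$

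**Proof** For the upper bound, apply Theorem 9 with accuracy $\epsilon/14$. For the lower bound, combine Theorem 11 with Theorem 13, taking all components equal in the latter. ■

The bound of Lian et al. (2024) presupposes at least one full epoch, that is, $N^{1/3}=\mathcal O(d/\epsilon^2)$. In that range, Corollary 14 improves it by a factor of at least $\sqrt d$, up to logarithms. For $N=M=d$ and fixed $\epsilon$, the count drops from $d^{19/6}$ to $\tilde{\mathcal O}(d^2)$.

**Remark 15.** If the components are $L_0$-Lipschitz, stochastic gradient methods (Zhang et al., 2022; Pedramfar and Aggarwal, 2024) can avoid the dependence on $N$. For a multiplicative guarantee they pay a factor $(L_0\operatorname{diam}\mathcal X/\mathrm{OPT})^2$, and they may be preferable when this factor is small. It is already of order $d^2$ for $\min_kx_k$ on the simplex.

**Remark 16.** Theorem 9 also covers $\Phi(f_1,\dots,f_m)$ for every known monotone concave $\Phi:\mathbb R^m_+\to\mathbb R_+$, such as Nash welfare. Normalize so that $f_j(\mathbf 1)=1$, add a constant component, and let $\mathcal P$ be the convex hull of the coefficient vectors of the supporting planes of $\Phi$ over $[b,1]^m$. The resulting $F$ dominates the objective everywhere. The two agree at every output, since outputs satisfy $x\ge b\mathbf 1$.

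## 6. Conclusion

For robust monotone up-concave maximization, the dimension and the number of components enter the zeroth-order complexity additively, with accuracy exponents $2$ and $1$. One algorithm attains this bound for all ambiguity sets and feasible sets.

Two questions remain. Our hard components are up-concave but not DR-submodular, so the dependence on $\epsilon$ might be better for DR-submodular components. We have also optimized only the oracle calls: ZOPA performs a large polynomial number of projections, which we assume to be exact.

## Appendix A. Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 2

(i) We have $f(x)\ge f(\alpha y)\ge\alpha f(y)+(1-\alpha)f(0)\ge\alpha f(y)$.

(ii) For $x,y\ge s\mathbf 1$ with $s>0$, part (i) gives $|f(x)-f(y)|\le f(\mathbf 1)\|x-y\|_\infty/s$. For the second claim, let $y\vee o$ be the coordinatewise maximum. Since $\nabla f(y)\ge0$ and $0\le y\vee o-y\le o$,

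$$\langle\nabla f(y),o\rangle\ge\langle\nabla f(y),y\vee o-y\rangle\ge f(y\vee o)-f(y)\ge(f(o)-f(y))^+.\qquad■$$

### A.2 Proof of Lemma 3

All points used below lie in $(0,1)^d$, and $f$ is almost surely differentiable at $y$. A box average of a Lipschitz function is continuously differentiable, with $\nabla\bar f(x)=\mathbb E[\nabla f(y)]$. Since $x\le y\le(1+\epsilon)x$, Lemma 2(i) gives $f(x)\le f(y)\le(1+\epsilon)f(x)$.

Concavity along $v^{\le k}$ and Lemma 2(i) give

$$0\le P_k(y)\le\langle\nabla f(y),v^{\le k}\rangle\le P_k(y-hv^{\le k})\le1/b.$$

Taking $k=d$ proves (i).

Let $\xi_k=\langle\nabla f(y),v^{\le k}\rangle-P_k(y)\ge0$. The laws of $y$ and $y-hv^{\le k}$ have total variation distance at most $dh/u$. Hence $\mathbb E[\xi_k]\le dh/(ub)$.

Given $y$, the index $k$ is returned with probability at least

$$\frac{P_k(y)-P_{k-1}(y)}{\hat r}\ge\frac{v_k\partial_kf(y)-\xi_k}{\hat r}.$$

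Using $v_k\ge b$ and $\hat r\ge u$, we obtain

$$\mathbb E\Big[\frac{o_k}{v_k}\,\Big|\,y\Big]\ge\frac{\langle\nabla f(y),o\rangle}{\hat r}-\frac1{ub}\sum_{k'=1}^d\xi_{k'}.$$

The last term has mean at most $d^2h/(ub)^2=\epsilon$. Lemma 2(ii) and $f(y)\le(1+\epsilon)f(x)$ now give (ii). ■

### A.3 Proof of Lemma 4

$D$ is the Bregman divergence of $-\sum_k\ln v_k$, so projecting onto $\mathcal X'$ does not increase $D(o,\cdot)$. Thus

$$D(o,v^{s+1})\le D(o,v^s)-\eta_s\frac{o_{k_s}}{v^s_{k_s}}-\ln(1-\eta_s).$$

Here $-\ln(1-\eta_s)\le(1+\epsilon)\eta_s$. By (3) and $o\ge\epsilon\bar x$, we have $D(o,\bar x)\le d\ln(1/\epsilon)$. Summing over $s$ and using $D\ge0$ proves the claim. ■

## Appendix B. Proof of Lemma 12

Fix the random seed, and extend the algorithm arbitrarily to all answer sequences. Let the transcript $\Pi$ record each answer together with the least index attaining it. Put $\mu_i=\mathbb E[\sigma_i\mid\Pi]$, and view $\sigma$ and $\mu$ as vectors in $\mathbb R^{nJ}$.

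The vectors $\sigma_i$ are conditionally independent given $\Pi$. This follows by induction on the queries: an answer $s$ with index $i$ conditions $\sigma_i$ on $\langle\sigma_i,\delta\rangle=s$, and conditions each other vector separately on a half-space. Thus $\mathbb E\langle\mu_i,\mu_{i'}\rangle=\mathbb E\langle\sigma_i,\sigma_{i'}\rangle=0$ for $i\ne i'$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big\langle\sum_i\sigma_i,\hat\delta\Big\rangle=\mathbb E\Big\langle\sum_i\mu_i,\hat\delta\Big\rangle\le\sqrt{n\,\mathbb E\|\mu\|^2}.\tag{9}$$

Let $\zeta(\Pi)$ be a unit vector in the direction of $\mu$, extended measurably to all transcripts. Since $\|\mu\|=\mathbb E[\langle\sigma,\zeta(\Pi)\rangle\mid\Pi]$, we have $\mathbb E\|\mu\|^2\le\mathbb E\langle\sigma,\zeta(\Pi)\rangle^2$.

For a fixed sequence $\iota\in[J]^Q$, let $\Pi_\iota$ be the transcript obtained by answering the $s$-th query with $\langle\sigma_{\iota_s},\delta\rangle$ and index $\iota_s$. For every $\sigma$, the true transcript equals $\Pi_\iota$ for some $\iota$.

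Suppose first that $\sigma$ is an unconditioned standard Gaussian vector. The answers in $\Pi_\iota$, followed by $\langle\sigma,\zeta(\Pi_\iota)\rangle$, are $Q+1\le nJ$ adaptive linear measurements. Orthonormalize them successively, adding a fresh direction whenever a measurement is redundant. This produces $Q+1$ independent standard normal variables whose squares sum to at least $\langle\sigma,\zeta(\Pi_\iota)\rangle^2$. Hence

$$\mathbb E\exp\big(\langle\sigma,\zeta(\Pi_\iota)\rangle^2/4\big)\le2^{(Q+1)/2}.$$

The conditioned law has density at most $\exp(10^{-6}nJ)$ with respect to the Gaussian law. Summing over $\iota$, under the conditioned law,

$$\mathbb E\exp\big(\langle\sigma,\zeta(\Pi)\rangle^2/4\big)\le e^{10^{-6}nJ}J^Q2^{(Q+1)/2}\le e^{nJ/256}.$$

Jensen's inequality gives $\mathbb E\|\mu\|^2\le nJ/64$, and (9) completes the proof. ■
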